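\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\RF}{\mathsf{F}}
\newcommand{\RG}{\mathsf{G}}
\newcommand{\RK}{\mathsf{K}}
\newcommand{\RP}{\mathsf{P}}
\newcommand{\RQ}{\mathsf{Q}}
\newcommand{\RS}{\mathsf{S}}
\newcommand{\RU}{\mathsf{U}}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\Rx}{\mathsf{x}}
\newcommand{\tRZ}{\tilde{\mathsf{Z}}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\Mv}{\boldsymbol{v}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\JGK}{J_{\mathrm{GK}}}
\newcommand{\E}{\mathbb{E}}

\title{Short Converse Proofs for Multiterminal\\ Secret Key Agreement at Zero Discussion Rate}
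\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several users who observe a correlated memoryless source wish to generate a secret key, using interactive public discussion of sublinear length. For hypergraphical and finite linear sources, Chan, Mukherjee, Kashyap and Zhou showed that the best key rate is the G\'acs--K\"orner common information, and identified the common function that attains it. We give a simpler proof of both results. Either kind of source can be generated from independent pieces: the common function, and, for each user, one piece on which that user's observation does not depend. The converse then takes one application of the chain rule. We also give a separate short proof of the later extension to all finite-alphabet sources, without single-letterization.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

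We study how long a secret key a group of users can extract from correlated observations when their public discussion has rate tending to zero. Key agreement by public discussion was formulated for two users in \cite{maurer93,ahlswede93}. Rate limits and a helper were introduced in \cite{csiszar00}, and the model with any number of users in \cite{csiszar04}. Even without discussion, the users can make a key out of any function of the source that each of them can compute. This achieves the common information of G\'acs and K\"orner \cite{gacs73}. The difficulty is to show that a sublinear amount of discussion achieves no more.

Chan, Mukherjee, Kashyap and Zhou \cite{chan18} proved this for hypergraphical and finite linear sources. For the former, they combine the lamination technique for submodular functions (see \cite{lamination}) with an inequality for interactive discussion from \cite{csiszar04}. For the latter, they show that a two-user linear source is hypergraphical, and then induct on the number of users with a lamination at each step. The whole trade-off between key rate and discussion rate for hypergraphical sources was later found in \cite{chan19hyp}.

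The case of general finite-alphabet sources was conjectured in \cite{chan18} and settled by Chan, Mukherjee, Vippathalla and Zhou \cite{chan19}. Their converse single-letterizes the problem with an auxiliary random variable, bounds its alphabet by a Carath\'eodory-type theorem, passes to a limit, and applies a multivariate double Markov lemma. The explicit answer for linear sources is derived separately. Csirmaz's short proof of the two-user G\'acs--K\"orner theorem \cite{csirmaz23} likewise uses single-letterization and compactness.

In this work, we prove the two theorems of \cite{chan18} in full by grouping the randomness of the source according to a user who does \emph{not} see it. For a hypergraphical source, each edge that misses some user is assigned to one such user. For a linear source, we do the same with a basis chosen from the kernels of the users' observation matrices. The groups are independent, and the chain rule shows that each contributes little to a key that its user can recover. The argument needs no lamination, induction on users, single-letterization or compactness, and it uses nothing about the discussion except its length. It also yields the formulas for the common function.

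The entropy inequality in this argument is a standard relative of Han's inequality \cite{han78}, and we include its short proof. It is a special case of lamination, and its two-term form is used in \cite{chan19} to handle private randomness. Our contribution is the decomposition that makes this special case sufficient for both theorems.

Section~\ref{sec:extension}, which is not needed for these theorems, gives a new proof of the converse of \cite{chan19} by iterating conditional expectations, a technique adapted from \cite{laracuente19,gao22}.

\section{Problem formulation}
\label{sec:problem}

The model is that of \cite{chan18}. Random variables are written in sans serif and their alphabets in italics. Logarithms are to base $2$.

Let $V:=\{1,\dots,m\}$ with $m\geq 2$, and let $\RZ_V:=(\RZ_i\mid i\in V)$ have a finite alphabet. User $i$ holds
\[
\tRZ_i:=(\RU_i,\RZ_i^n),
\]
where $\RZ_V^n$ consists of $n$ independent copies of $\RZ_V$, and $\RU_i$ is private randomness. The variables $\RU_1,\dots,\RU_m,\RZ_V^n$ are mutually independent.

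The users broadcast messages for any number of rounds. Each message is determined by the sender's $\tRZ_i$ and the earlier messages, and $\RF$ denotes the transcript. A finite-valued $\RK$ is a secret key if, for some decoders $\phi_i$, as $n\to\infty$,
\begin{gather}
p_n:=\Pr\bigl(\exists i\in V,\ \RK\neq\phi_i(\RF,\tRZ_i)\bigr)\to 0,\label{eq:recover}\\
\log|K|-H(\RK|\RF)=o(n).\label{eq:secrecy}
\end{gather}
The secrecy capacity $\CS(R)$ is the supremum of $\liminf_n\frac1n\log|K|$ over such schemes with $\limsup_n\frac1n\log|F|\leq R$. The quantity to be determined is $\CS(0)$.

\section{Preliminaries}
\label{sec:prelim}

Call $\RG$ a \emph{common function} if $H(\RG|\RZ_i)=0$ for all $i\in V$. The G\'acs--K\"orner common information is
\begin{equation}
\JGK(\RZ_V):=\max\{H(\RG)\mid \RG\text{ is a common function}\}.\label{eq:JGK}
\end{equation}
Its achievability is well known.

\begin{Proposition}
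\label{pro:ach}
$\CS(0)\geq\JGK(\RZ_V)$.
\end{Proposition}

\begin{proof}
Let $\RG$ be a common function. The source coding theorem gives a function $\RK$ of $\RG^n$, with $\log|K|\leq nH(\RG)+o(n)$, from which $\RG^n$ can be decoded with vanishing error probability. By Fano's inequality, $H(\RK)=nH(\RG)-o(n)$. So $\RK$ is a key of rate $H(\RG)$ that needs no discussion.
\end{proof}

Our converses use only two consequences of the constraints. By \eqref{eq:secrecy},
\begin{equation}
\log|K|\leq H(\RK)+o(n).\label{eq:unif}
\end{equation}
By Fano's inequality, for every $i\in V$,
\begin{equation}
\begin{split}
H(\RK|\tRZ_i)&\leq H(\RF)+H(\RK|\RF,\tRZ_i)\\
&\leq \log|F|+1+p_n\log|K|.
\end{split}\label{eq:fano}
\end{equation}

The two source models treated in \cite{chan18} are as follows. In both, each $\RZ_i$ is specified up to a bijection.

\begin{Definition}
A \emph{hypergraphical source} is given by a finite set $E$ of edges, a non-empty set $\xi(e)\subseteq V$ for each $e\in E$, and independent finite-valued edge variables $\RX_e$, with
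\[
\RZ_i=(\RX_e\mid e\in E,\ i\in\xi(e)).
\]
\end{Definition}

\begin{Definition}
A \emph{finite linear source} is given by a uniformly random row vector $\Rx\in\mathbb{F}_q^d$ and fixed matrices $\MM_i$ over $\mathbb{F}_q$, with $\RZ_i=\Rx\MM_i$.
\end{Definition}

\begin{Example}
\label{eg}
Let $\Rx=(\RX_a,\RX_b,\RX_c)$ be uniform on $\mathbb{F}_2^3$. Then
\begin{align*}
\RZ_1&:=(\RX_a\oplus\RX_b,\ \RX_c),\\
\RZ_2&:=(\RX_b\oplus\RX_c,\ \RX_a),\\
\RZ_3&:=(\RX_a\oplus\RX_c,\ \RX_b)
\end{align*}
is a finite linear source with three users.
\end{Example}

\section{Main results}
\label{sec:results}

We reprove the two theorems of \cite[Sec.~IV]{chan18}. Write $\langle\MM\rangle$ for the column space of a matrix $\MM$.

\begin{Theorem}[\cite{chan18}]
\label{thm:hyp}
Every hypergraphical source satisfies $\CS(0)=\JGK(\RZ_V)$, and the maximum in \eqref{eq:JGK} is attained by
\[
\RG=(\RX_e\mid e\in E,\ \xi(e)=V).
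\]
\end{Theorem}

\begin{Theorem}[\cite{chan18}]
\label{thm:fls}
Every finite linear source satisfies $\CS(0)=\JGK(\RZ_V)$, and the maximum in \eqref{eq:JGK} is attained by $\RG=\Rx\MM$ for any $\MM$ with
\[
\langle\MM\rangle=\bigcap_{i\in V}\langle\MM_i\rangle,
\]
the largest subspace contained in every $\langle\MM_i\rangle$.
\end{Theorem}

In Example~\ref{eg}, the intersection is spanned by $(1,1,1)^\intercal$. Hence $\RG=\RX_a\oplus\RX_b\oplus\RX_c$ and $\CS(0)=1$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:hyp}}

Both theorems are instances of the following lemma.

\begin{Lemma}
\label{lem:split}
Let $\RS_0,\RS_1,\dots,\RS_m$ be independent finite-valued random variables. Suppose that $\RS_0$ is a common function and that, for each $i\in V$,
\begin{equation}
\RZ_i\text{ is a function of }(\RS_j\mid 0\leq j\leq m,\ j\neq i).\label{eq:blind}
\end{equation}
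Then $\CS(0)=\JGK(\RZ_V)=H(\RS_0)$.
\end{Lemma}

For a hypergraphical source, assign each edge $e$ with $\xi(e)\neq V$ to one user outside $\xi(e)$. Let $\RS_i$ collect the edge variables assigned to user $i$, and let $\RS_0:=\RG$ collect the rest. These collections are disjoint and therefore independent. User $i$ observes every edge variable in $\RS_0$ and none in $\RS_i$. So the lemma gives Theorem~\ref{thm:hyp}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Consider any scheme with $\log|F|=o(n)$. We may regard $\RZ_V^n$ as generated from $n$ independent copies of $(\RS_0,\dots,\RS_m)$, drawn independently of the private randomness. Put
\[
\RY_0:=\RS_0^n,\qquad \RY_i:=(\RS_i^n,\RU_{i+1})\quad\text{for }i\in V,
\]
where $\RU_{m+1}:=\RU_1$, and write $\RY_{-i}:=(\RY_j\mid 0\leq j\leq m,\ j\neq i)$. The $\RY_j$ are independent. By \eqref{eq:blind} and $m\geq2$, $\tRZ_i$ is a function of $\RY_{-i}$.

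The chain rule gives
\[
H(\RK|\RY_0)=\sum_{i=1}^{m-1}I(\RK;\RY_i|\RY_0,\dots,\RY_{i-1})+H(\RK|\RY_{-m}).
\]
The $i$-th summand is at most
\[
I(\RK,\RY_{-i};\RY_i)=I(\RK;\RY_i|\RY_{-i})\leq H(\RK|\RY_{-i}),
\]
where the equality is by independence. Therefore
\begin{equation}
H(\RK|\RS_0^n)\leq\sum_{i\in V}H(\RK|\RY_{-i})\leq\sum_{i\in V}H(\RK|\tRZ_i).\label{eq:key}
\end{equation}
Since $H(\RK)\leq nH(\RS_0)+H(\RK|\RS_0^n)$, it follows from \eqref{eq:unif} and \eqref{eq:fano} that
\[
(1-mp_n)\log|K|\leq nH(\RS_0)+o(n).
\]
As $p_n\to0$, we get $\CS(0)\leq H(\RS_0)$. Conversely, $H(\RS_0)\leq\JGK(\RZ_V)\leq\CS(0)$ by \eqref{eq:JGK} and Proposition~\ref{pro:ach}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fls}}

Every column of $\MM$ is a combination of the columns of $\MM_i$, so $\RG=\Rx\MM$ is a common function. Consider the kernels
\[
N_i:=\{\Mv\mid\Mv\MM_i=0\},\qquad N:=\{\Mv\mid\Mv\MM=0\}
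\]
in $\mathbb{F}_q^d$. They are the annihilators of $\langle\MM_i\rangle$ and $\langle\MM\rangle$. The annihilator of an intersection of subspaces is the sum of their annihilators, so
\[
N=N_1+\dots+N_m.
\]
We can thus select a basis of $N$ from the spanning set $\bigcup_iN_i$, and partition it into possibly empty sets $B_1,\dots,B_m$ with $B_i\subseteq N_i$. Complete it to a basis of $\mathbb{F}_q^d$ by a set $B_0$, and write
\[
\Rx=\RS_0+\RS_1+\dots+\RS_m,\qquad \RS_j\in\operatorname{span}B_j.
\]

The coordinates of a uniform vector in any basis are independent, so the $\RS_j$ are independent. Since $\RS_i\MM_i=0$, we have $\RZ_i=\sum_{j\neq i}\RS_j\MM_i$, which is \eqref{eq:blind}. Finally, $\RG=\RS_0\MM$, and $\Mv\mapsto\Mv\MM$ is injective on $\operatorname{span}B_0$, a complement of its kernel. So $\RS_0$ and $\RG$ determine each other, and Lemma~\ref{lem:split} gives Theorem~\ref{thm:fls}.\hfill$\square$

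\medskip
To see the construction at work, return to Example~\ref{eg}. The kernels $N_1,N_2,N_3$ are spanned by $(1,1,0)$, $(0,1,1)$ and $(1,0,1)$ respectively. The first two vectors form a basis of $N$, and $(0,1,0)$ completes it. This gives $\RS_3=0$ and
\[
\Rx=\underbrace{\RG\cdot(0,1,0)}_{\RS_0}+\underbrace{\RX_a\cdot(1,1,0)}_{\RS_1}+\underbrace{\RX_c\cdot(0,1,1)}_{\RS_2}.
\]
In terms of the independent bits $\RG,\RX_a,\RX_c$, the observation $\RZ_1=(\RG\oplus\RX_c,\RX_c)$ does not involve $\RX_a$, and $\RZ_2=(\RG\oplus\RX_a,\RX_a)$ does not involve $\RX_c$. User $3$ sees only a mixture of these two bits. That is harmless, because \eqref{eq:blind} does not ask a user to recover the pieces on which his observation depends. This is why there is no need to make the source hypergraphical, or to treat the users two at a time.

\section{Extensions to more general sources}
\label{sec:extension}

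The decomposition in Lemma~\ref{lem:split} does not always exist. For two users, \eqref{eq:key} with $n=1$ and $\RZ_1$ in place of $\RK$ forces $I(\RZ_1;\RZ_2)\leq\JGK(\RZ_V)$. This fails for two dependent bits whose joint distribution has full support. However, a weaker form of \eqref{eq:key} holds for every finite-alphabet source, and it suffices for the following.

\begin{Theorem}[\cite{chan19}]
\label{thm:gen}
Every finite-alphabet source satisfies $\CS(0)=\JGK(\RZ_V)$.
\end{Theorem}

\begin{Lemma}
\label{lem:gen}
Let $\RZ_V$ have a finite alphabet, and let $\RG$ attain the maximum in \eqref{eq:JGK}. For every $\epsilon>0$ there is a constant $c$, depending only on $\epsilon$ and the source, such that
\begin{equation}
H(\RK|\RG^n)\leq n\epsilon+c\sum_{i\in V}H(\RK|\tRZ_i)\label{eq:gen}
\end{equation}
for all $n$ and all finite-valued $\RK$ jointly distributed with $\tRZ_1,\dots,\tRZ_m$.
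\end{Lemma}

For a scheme with $\log|F|=o(n)$, the lemma together with \eqref{eq:unif} and \eqref{eq:fano} gives
\begin{equation}
(1-cmp_n)\log|K|\leq nH(\RG)+n\epsilon+o(n).\label{eq:genrate}
\end{equation}
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. With Proposition~\ref{pro:ach}, this proves Theorem~\ref{thm:gen}.

For two sources, inequalities of the type \eqref{eq:gen} come from the chain independence method of \cite{romashchenko00,makarychev12}. We instead compare a long product of conditional expectations with its limit, as is done for approximate tensorization of relative entropy in \cite{laracuente19,gao22}. The convergence of the product is the finite-dimensional case of Halperin's theorem \cite{halperin62}, and we include its proof.

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
We pass a guess of $\RK$ around the users. Let $i_1,i_2,\dots$ run cyclically through $1,\dots,m$, and define, for $k\in K$,
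\[
\RQ_0(k):=\mathbf{1}\{\RK=k\},\qquad \RQ_t(k):=\E[\RQ_{t-1}(k)\mid\tRZ_{i_t}].
\]
We bound the loss $\ell_t:=\E[-\log\RQ_t(\RK)]$ from both sides.

\emph{Upper bound.} We have $\ell_0=0$. Suppose that $\ell_{t-1}<\infty$, and put $\RP(k):=\Pr(\RK=k\mid\tRZ_{i_t})$. Almost surely, $\RQ_t(k)=0$ implies $\RQ_{t-1}(k)=0$, and so $\RQ_t(\RK)>0$. With $0/0:=0$, Jensen's inequality gives
\begin{align*}
\ell_t-\ell_{t-1}-H(\RK|\tRZ_{i_t})
&=\E\log\frac{\RP(\RK)\RQ_{t-1}(\RK)}{\RQ_t(\RK)}\\
&\leq\log\sum_{k}\E\,\frac{\RP(k)\RQ_{t-1}(k)}{\RQ_t(k)}\\
&\leq\log\sum_k\E\,\RP(k)=0,
\end{align*}
where the last inequality follows by conditioning on $\tRZ_{i_t}$. Hence, for every $r\geq0$,
\begin{equation}
\ell_{(r+1)m}\leq(r+1)\sum_{i\in V}H(\RK|\tRZ_i).\label{eq:upper}
\end{equation}

\emph{Lower bound.} Consider the orthogonal projections $T_i:=\E[\,\cdot\mid\RZ_i]$ and $\Pi:=\E[\,\cdot\mid\RG]$ on the finite-dimensional space $L^2(P_{\RZ_V})$, and let $T:=T_m\cdots T_1$. If $f$ is fixed by every $T_i$, then $(\RG,f)$ is a common function, so $f$ is a function of $\RG$ by maximality. The functions fixed by every $T_i$ therefore form exactly the range of $\Pi$. Thus $T$ is the identity on this range and maps its orthogonal complement into itself. A projection strictly shortens any vector that it does not fix, so $T$ strictly shortens every non-zero vector of the complement. By finite dimensionality, $T$ has norm less than $1$ there, and so $T^r\to\Pi$.

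View these operators as non-negative matrices indexed by the support of $\RZ_V$. The $(z,z')$ entry of $\Pi$ is positive if $z$ and $z'$ give the same value of $\RG$. Otherwise that entry is zero in every $T_i$, and hence in $T^r$. So we can fix $r$, independently of $n$, with
\[
T^r\leq2^\epsilon\,\Pi\quad\text{entrywise.}
\]

Now $\RQ_1(k)$ is a function of $(\RU_1,\RZ_1^n)$, and $\RU_2$ is independent of $(\RU_1,\RZ_V^n)$. So $\RQ_2(k)$ is a function of $\RZ_V^n$ alone. On functions of $\RZ_V^n$, conditioning on $\tRZ_i$ acts as $T_i^{\otimes n}$, and conditioning on $\RG^n$ acts as $\Pi^{\otimes n}$. As $m\geq2$,
\begin{align*}
\RQ_{(r+1)m}(k)&=(T^r)^{\otimes n}\,\RQ_m(k)\\
&\leq2^{n\epsilon}\,\E[\RQ_m(k)\mid\RG^n]\\
&=2^{n\epsilon}\Pr(\RK=k\mid\RG^n).
\end{align*}
The last step is the tower property, since every $\tRZ_i$ determines $\RG^n$. It follows that $\ell_{(r+1)m}\geq H(\RK|\RG^n)-n\epsilon$. With \eqref{eq:upper}, this proves the lemma for $c=r+1$.
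\end{proof}

Lemma~\ref{lem:gen} also gives the converse for the model with helpers in \cite[Theorem~1]{chan19}. There, only the users in a set $A$ with $|A|\geq2$ must recover the key, and the entropy in \eqref{eq:secrecy} is further conditioned on $(\tRZ_i\mid i\in D)$ for a set $D\subseteq V\setminus A$. Apply the lemma to the source $\RZ_A$, with $\RG$ attaining $\JGK(\RZ_A)$. The bound \eqref{eq:genrate} still holds, so $\log|K|=O(n)$. Then \eqref{eq:fano} and \eqref{eq:gen}, with $\epsilon$ arbitrary, give $H(\RK|\RG^n)=o(n)$. Consequently,
\[
\log|K|\leq H(\RK|\RZ_D^n)+o(n)\leq nH(\RG|\RZ_D)+o(n),
\]
which is the bound $\CS(0)\leq H(\RG|\RZ_D)$ of \cite{chan19}. In that paper, the estimate $H(\RK|\RG^n)=o(n)$ is obtained by constructing a second key agreement scheme on longer blocks. Here it follows directly from the lemma.

\end{document}
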